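\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{fullpage}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pc{\mathcal{P}}
\def\Wc{\mathcal{W}}
\def\Mc{\mathcal{M}}
\def\Qc{\mathcal{Q}}
\def\Rc{\mathcal{R}}
\def\Zc{\mathcal{Z}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Optimal smoothing of empirical Wasserstein distances:\\ sharp moment thresholds for $p>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For $p>1$, and under moment assumptions alone, Gaussian smoothing cannot make the empirical measure converge in $p$-Wasserstein distance with an exponent better than $1/(2p)$. We determine what the best smoothing can achieve. Let $0<\theta\le1/2$. We prove that some additive noise makes the expected $p$-th power of the smoothed distance $O(N^{-p\theta})$, uniformly over the laws on $\R^d$ with $q$-th moment at most one, if and only if
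\[
q>\max\{p,(1-\theta)^{-1}\}\,\max\{1,d\theta\}.
\]
We also find the exact threshold for additive noises with a finite moment of prescribed order $a\le p$, and for arbitrary Markov kernels that move points by a small relative amount in $L^p$. The latter threshold does not depend on $d$. In particular, if $q>2p$, a Student noise whose amplitude grows linearly with the position gives a metric with mean error $O(N^{-1/2})$ and a limit distribution, in every dimension. If $q\le2p$, no kernel of this class and no estimator attains this rate uniformly. Finally, on the Zygmund classes $L^p(\log L)^\alpha$, an additive noise without finite moments turns the logarithmic rate into a polynomial one, and we find the optimal exponent.
\end{abstract}

\section{Introduction}

\emph{Background and motivation.} Let $\Pc(\R^d)$ be the set of Borel probability measures on $\R^d$. We write $M_q(\mu)=(\int|x|^q\mu(dx))^{1/q}$, and $\Pc_q(\R^d)$ for the set where $M_q$ is finite. Throughout the paper $1<p<\infty$, $p'=p/(p-1)$, and
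\[
\Wc_p(\mu,\nu) \ = \ \inf_\pi\bigg(\int|x-y|^p\,\pi(dx,dy)\bigg)^{1/p} \ \in \ [0,\infty],
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mu_N=\frac1N\sum_{i\le N}\delta_{X_i}$. In high dimension $\Wc_p(\mu_N,\mu)$ is typically of order $N^{-1/d}$, see \cite{DSS,FG}. A standard remedy is to add a small noise to both measures before comparing them \cite{GG,GGNP}. The aim is a distance that stays close to $\Wc_p$ and has the parametric rate $N^{-1/2}$.

\vspace{2mm}
\noindent\emph{Smoothing.} For a Markov kernel $K$ on $\R^d$, let $\mu K=\int K(y,\cdot)\mu(dy)$. We define the smoothed distance, and its worst mean cost on a class $\mathcal C$ of laws, by
\[
\Wc_p^K(\mu,\nu) \ = \ \Wc_p(\mu K,\nu K),\qquad \Rc_N(K,\mathcal C) \ = \ \sup_{\mu\in\mathcal C}\E\big[\Wc_p^K(\mu_N,\mu)^p\big].
\]
Our main class is $\Mc_q=\{\mu\colon M_q(\mu)\le1\}$, with $q\ge1$. We call $K$ \emph{additive}, with noise $Z$, if $K(y,\cdot)$ is the law of $y+Z$. With $\jb y=(1+|y|^2)^{1/2}$, we call a general kernel \emph{$\sigma$-accurate} if
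\[
\int|x-y|^p\,K(y,dx) \ \le \ \sigma^p\jb y^p,\qquad y\in\R^d.
\]
This includes every additive kernel with $\|Z\|_{L^p}\le\sigma$. By the triangle inequality it implies
\begin{equation}\label{Accuracy}
\big|\Wc_p^K(\mu,\nu)-\Wc_p(\mu,\nu)\big| \ \le \ \sigma\big(2+M_p(\mu)+M_p(\nu)\big),\qquad\mu,\nu\in\Pc_p(\R^d).
\end{equation}

\vspace{2mm}
\noindent\emph{Existing literature on rates for smoothed distances.} Most known results concern Gaussian noise; compactly supported noise is considered in \cite{GKRS}. For Gaussian noise and $p>1$, the parametric rate \cite{GGNP,NGK} and the limit distribution \cite{GKNR} have been obtained for sub-Gaussian laws whose constant is small enough compared with the noise. The rate can already fail for larger sub-Gaussian constants \cite{BJPR}. Under moment assumptions the known bound is $\Rc_N(K,\Mc_q)=O(N^{-1/2})$ for $q>2p+d$, see \cite{ZCR,CMP}, which corresponds to $N^{-1/(2p)}$ for the distance. See also \cite{YZ} for two-sample results under finite moments.

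Our starting point is the work of Cosso, Martini and Perelli \cite{CMP}. Besides giving rates for all $q>p$, they construct a law with moments of all orders whose Gaussian-smoothed mean cost is at least of order $N^{-1/2-\varepsilon}$ for every $\varepsilon>0$. So no moment assumption gives the parametric cost $N^{-p/2}$. This raises the question whether the obstruction comes from smoothing itself or from the choice of the Gaussian law.

\vspace{2mm}
\noindent\emph{Main contribution and methodology.} We answer this question by optimizing over the smoothing. For $\theta\in(0,1/2]$ and $a\ge0$, set
\begin{equation}\label{Exponents}
\begin{gathered}
\beta=\max\Big\{p,\frac1{1-\theta}\Big\},\qquad\gamma=\min\Big\{\theta,\frac1{p'}\Big\},\\
q_a=\beta\big(\max\{1,d\theta\}+a\gamma\big),\qquad q_*=\beta(1+p\gamma).
\end{gathered}
\end{equation}
Corollary \ref{C:Threshold} states the following.
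\begin{enumerate}[(A)]
\item Let $a\in[0,p]$. There is an additive kernel with $\E|Z|^a<\infty$ and $\Rc_N(K,\Mc_q)=O(N^{-p\theta})$ if and only if $q>q_a$. For $a=0$ the noise is unrestricted.
\item Let $\sigma\in(0,1)$. There is a $\sigma$-accurate kernel with $\Rc_N(K,\Mc_q)=O(N^{-p\theta})$ if and only if $q>q_*$. This threshold does not depend on $d$.
\end{enumerate}
In (A) one can use a Student noise, and in (B) the law of $y+\jb yZ$ with $Z$ a Student vector. Both choices give metrics on $\Pc_p(\R^d)$. For $p=2$ and $\theta=1/2$ the conclusions are these.
\begin{center}
\begin{tabular}{l|l}
admissible smoothing & $\Rc_N(K,\Mc_q)=O(1/N)$ is attainable\\ \hline
Gaussian noise & never \cite{CMP}\\
additive noise with finite variance & if and only if $q>\max\{2,d\}+2$\\
arbitrary additive noise & if and only if $q>\max\{2,d\}$\\
$\sigma$-accurate kernel, $0<\sigma<1$ & if and only if $q>4$
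\end{tabular}
\end{center}

The mechanism is that a heavy-tailed noise spreads part of the bulk of $\mu$ over the whole space. Moving an excess of mass $e$ over a distance $\ell$ costs $\ell^pe$ in empty space. It costs only about $\ell^pe^pw^{1-p}$ when a mass $w\ge e$ lies in between, since it is then enough to shift that mass slightly. Lemma \ref{L:Transport} takes the better of the two costs on each cube of a dyadic tree. It combines the dyadic coupling of \cite{DSS,FG} with the comparison between $\Wc_p$ and negative Sobolev norms \cite{Peyre,Ledoux}. That a lower bound on the density improves Wasserstein rates is well known, see \cite{BL,NWB}. Here the noise supplies the lower bound.

\vspace{2mm}
\noindent\emph{Optimality of the convergence rates.} The lower bounds in (A) and (B) require no density, symmetry or regularity of the kernel, and they include the endpoints $q=q_a$ and $q=q_*$. We also show that the barrier found in \cite{CMP} persists, on every $\Mc_q$, for every additive noise with moments of all orders (Remark \ref{R:Light}).

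\vspace{2mm}
\noindent\emph{Limit distribution.} For $p>2$ the $p$-th power of the distance is sensitive to rare outliers, so the distance itself needs fewer moments. In Section \ref{S:Limit} we find the exact thresholds for $\sup_{\Mc_q}\E[\Wc_p^K(\mu_N,\mu)]=O(N^{-1/2})$. They are
\[
q>\max\{2,d,2d/p'\}+2a/p'\quad\text{in case (A)},\qquad q>2p\quad\text{in case (B)}.
\]
Above the threshold, $\sqrt N\,\Wc_p^K(\mu_N,\mu)$ converges in law for suitable Student kernels. At or below it, no admissible kernel and no estimator of $\mu K$ has the parametric rate uniformly on $\Mc_q$.

\vspace{2mm}
\noindent\emph{Application to Zygmund classes.} For laws in $L^p(\log L)^\alpha$, the classical mean cost is $O((\log N)^{-\alpha})$ by \cite[Corollary 3.5]{CMP}. In the worst case this cannot be improved by any additive noise with a finite moment of positive order. We show that a noise with logarithmic tails gives a polynomial rate. The supremum of the exponents attainable by additive noise for the mean cost is $\min\{p/2,\,p-1,\,p/d,\,\alpha\}$.

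\vspace{2mm}
\noindent\emph{Organization.} Section \ref{S:Mean} proves (A) and (B), first the upper and then the lower bounds. Section \ref{S:Limit} treats the limit distribution and arbitrary estimators. Section \ref{S:Zygmund} treats the Zygmund classes.

\section{Smoothed Wasserstein distance}\label{S:Mean}

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p$, $d$, the kernel and the fixed exponents, but not on $N$. We write $A_N\gg B_N$ if $A_N/B_N\to\infty$. We use $\Wc_p$ for any two finite measures of equal mass. Adding couplings gives
\begin{equation}\label{Subadd}
\Wc_p^p\Big(\sum_i\rho_i,\sum_i\rho_i'\Big) \ \le \ \sum_i\Wc_p^p(\rho_i,\rho_i').
\end{equation}
Let $C^1_b$ be the space of bounded $C^1$ functions with bounded gradient. For a finite measure $\rho$ and a finite signed measure $\xi$ of total mass zero, set
\[
\|\xi\|_\rho \ = \ \sup\bigg\{\int f\,d\xi\colon f\in C_b^1,\ \int|\nabla f|^{p'}d\rho\le1\bigg\}.
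\]
By homogeneity and H\"older's inequality,
\begin{equation}\label{Norm}
\|\xi\|_\rho^p\le c^{1-p}\|\xi\|_{\rho'}^p\ \text{ if }\rho\ge c\rho',\qquad\Big\|\sum_i\xi_i\Big\|_{\sum_i\rho_i}^p\le\sum_i\|\xi_i\|_{\rho_i}^p.
\end{equation}

The first lemma is known \cite{Peyre,Ledoux}. We include the proof because our measures need not have moments.

\begin{Lemma}\label{L:Linear}
If $\rho,\rho'$ have the same finite mass, then $\Wc_p(\rho,\rho')\le p\|\rho'-\rho\|_\rho$. If moreover $\rho'\ge(1-\varepsilon)\rho$ with $\varepsilon\in(0,1)$, the factor $p$ can be replaced by $(1-\varepsilon)^{-1/p'}$.
\end{Lemma}
\begin{proof}
We may assume that the mass is one and the norm is finite. By the Hahn--Banach theorem there is $v\in L^p(\rho;\R^d)$, of norm $\|\rho'-\rho\|_\rho$, with $\int f\,d(\rho'-\rho)=\int\nabla f\cdot v\,d\rho$ for all $f\in C_b^1$. The curve $\rho_t=(1-t)\rho+t\rho'$ solves the continuity equation with velocity $v_t=v\,d\rho/d\rho_t$, and
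\[
\|v_t\|_{L^p(\rho_t)} \ \le \ (1-t)^{-1/p'}\|v\|_{L^p(\rho)}.
\]
For $T<1$ we have $\int_0^T\|v_t\|^p_{L^p(\rho_t)}dt<\infty$. The superposition principle \cite[Theorem 8.2.1]{AGS} then represents $(\rho_t)_{t\le T}$ as the marginals of a random integral curve of $v_t$. By Minkowski's inequality, $\Wc_p(\rho,\rho_T)\le\int_0^T\|v_t\|_{L^p(\rho_t)}dt\le p\|v\|_{L^p(\rho)}$. Let $T\to1$ and use lower semicontinuity. For the second claim, use $\rho_t\ge(1-\varepsilon)\rho$ instead of $\rho_t\ge(1-t)\rho$.
\end{proof}

The next lemma allows us to add a common background to both measures. The absorption argument appears, for $p=2$, in \cite{GHO}.

\begin{Lemma}\label{L:Background}
If $\Wc_p(\rho,\rho')<\infty$ and $0\le\lambda\le A\rho$, then $\Wc_p(\rho,\rho')\le C_{A,p}\,\Wc_p(\rho+\lambda,\rho'+\lambda)$.
\end{Lemma}
\begin{proof}
Let $\rho''=(A\rho+\rho')/(1+A)$. Adding $A\rho-\lambda$ to both measures and using \eqref{Subadd}, we get $\Wc_p(\rho,\rho'')\le\Wc_p(\rho+\lambda,\rho'+\lambda)$. Also by \eqref{Subadd}, $\Wc_p(\rho'',\rho')\le(\frac A{1+A})^{1/p}\Wc_p(\rho,\rho')$. The triangle inequality concludes the proof.
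\end{proof}

\noindent\emph{Three families of kernels.} In the upper bounds, $K(y,\cdot)$ is the law of $y+h(y)Z$, where $Z$ has density $k$. Thus $K(y,\cdot)$ has density $k_y(x)=h(y)^{-d}k((x-y)/h(y))$. We consider three cases, each with an associated sequence $(b_n)_{n\ge0}$:
\[
\begin{array}{llll}
(\mathrm S_a),\ a>0\colon & h=1, & k(x)\asymp\jb x^{-d-a}, & b_n=2^{-an};\\[1mm]
(\mathrm L_s),\ s>1\colon & h=1, & k(x)\asymp\jb x^{-d}(\log(1+\jb x))^{-s}, & b_n=(n+1)^{-s};\\[1mm]
(\mathrm P_a),\ a>p\colon & h(y)=\jb y, & k(x)\asymp\jb x^{-d-a}, & b_n=2^{-an}(n+1)^{-2}.
\end{array}
\]
These conditions are invariant under dilations of $Z$. By a Student vector of index $a$ we mean any dilation of a vector with density proportional to $\jb x^{-d-a}$. An example of $(\mathrm L_s)$ is the mixture of the Gaussian laws $\mathcal N(0,4^nI_d)$ with weights proportional to $(n+1)^{-s}$. Up to and including the proof of Theorem \ref{T:Upper}, $K$ belongs to one of these families.

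\vspace{2mm}
\noindent\emph{A tree of cubes.} Let $B_n=[-2^n,2^n)^d$ for $n\ge0$, and $B_{-1}=\emptyset$. Let $\Qc_{n,0}=\{B_n\}$. For $1\le j\le n$, let $\Qc_{n,j}$ be the partition of $B_n\setminus B_{n-1}$ into dyadic cubes of side $2^{n-j}$. Set $J_n=n$ if $h=1$, and $J_n=\min\{n,1\}$ in case $(\mathrm P_a)$.

We use the cubes $Q\in\Qc_{n,j}$ with $0\le j\le J_n$. Those with $j=J_n$ are called \emph{leaves}, and they partition $\R^d$. The others are called \emph{internal}. The children of $B_n$, $n\ge1$, are $B_{n-1}$ and the cubes of $\Qc_{n,1}$. The children of any other internal cube are its $2^d$ dyadic children. For $Q\in\Qc_{n,j}$, let $U_Q$ be the uniform probability on $Q$, and set
\[
\ell_Q=2^{n-j},\qquad w_Q=\frac{b_n2^{-jd}}{(j+1)^2},\qquad Q^*=\begin{cases}\R^d\setminus B_{n-1}&\text{if }j=0,\ n\ge1,\\ Q&\text{otherwise.}\end{cases}
\]
Note that $\ell_Q$ is halved from parent to child, and that $h\asymp\ell_Q$ on a leaf $Q$. Finally, let
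\[
\omega=\sum_Qw_QU_Q,\qquad\bar\xi=\sum_{Q\text{ leaf}}\xi(Q)U_Q\quad\text{for a finite signed measure }\xi.
\]

\begin{Lemma}\label{L:Kernel}
The following properties hold.
\begin{enumerate}[\upshape(i)]
\item $\Wc_p(\rho K,\rho'K)\lesssim\Wc_p(\rho,\rho')$ and $\|\xi K\|_{\rho K}\lesssim\|\xi\|_\rho$.
\item $k_y\asymp k_{y'}$ whenever $y,y'$ lie in the same leaf.
\item If $\mu\in\Pc(\R^d)$ and $\mu(|y|\le A)\ge1/2$, then $(\bar\mu+\omega)K\lesssim\mu K$, with a constant that also depends on $A$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The map $y\mapsto y+h(y)Z$ is $\Lambda$-Lipschitz, with $\Lambda=1$ if $h=1$ and $\Lambda=1+|Z|$ in case $(\mathrm P_a)$. In both cases $\Lambda\in L^p$. Using the same $Z$ for both marginals of a coupling gives the first bound. For the second, note that $Kf(y)=\E f(y+h(y)Z)$ belongs to $C_b^1$ and that $|\nabla Kf|\le\|\Lambda\|_{L^p}(K|\nabla f|^{p'})^{1/p'}$.

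(ii) If $|y-y'|\lesssim h(y)\asymp h(y')$, then $\jb{(x-y)/h(y)}\asymp\jb{(x-y')/h(y')}$ uniformly in $x$. Hence $k_y\asymp k_{y'}$.

(iii) By (ii), $\bar\mu K\lesssim\mu K$. The argument for (ii) also gives $k_y\asymp k$ for $|y|\le A$, so $\mu K\gtrsim k$. It remains to show $\omega K\lesssim k$. If $h=1$, the density of $\omega$ on $B_n\setminus B_{n-1}$ is $\lesssim b_n2^{-nd}\asymp k$, and
\[
(k*k)(x) \ \le \ 2\sup_{|y|\ge|x|/2}k(y) \ \lesssim \ k(x).
\]
In case $(\mathrm P_a)$ we have $k_y(x)\asymp\jb y^a(\jb y+|x-y|)^{-d-a}\lesssim\jb y^ak(x)$, and $\int\jb y^a\omega(dy)<\infty$.
\end{proof}

On $\Mc_q$, and on the Zygmund classes of Section \ref{S:Zygmund}, one can take $A=2$. From now on constants may depend on $A$.

Let $\xi$ be a finite signed measure with
\begin{equation}\label{Xi}
\xi(\R^d)=0,\qquad\int|y|\,|\xi|(dy)<\infty.
\end{equation}
Its components on the tree are
\[
\xi_Q=\sum_{C\text{ child of }Q}\xi(C)U_C-\xi(Q)U_Q\quad(Q\text{ internal}),\qquad\xi_Q=\xi|_Q-\xi(Q)U_Q\quad(Q\text{ leaf}).
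\]
Since $\xi(B_{n-1})=-\xi(\R^d\setminus B_{n-1})$, the total variation of $\xi_Q$ is $\lesssim|\xi|(Q^*)$, which is summable by \eqref{Xi}. The sum of $\xi_Q$ over the internal cubes $Q\subset B_n$ telescopes to $\bar\xi|_{B_n}-\xi(B_n)U_{B_n}$, and $\xi(B_n)\to0$. Therefore
\begin{equation}\label{Decomp}
\sum_{Q\text{ internal}}\xi_Q=\bar\xi,\qquad\sum_Q\xi_Q=\xi.
\end{equation}

\begin{Lemma}\label{L:Local}
For every $Q$ there are a probability space $(T_Q,\pi_Q)$ and a measurable map $g_Q\colon\R^d\times T_Q\to\R^d$, with $|g_Q(y,z)|\le\mathbf 1_{Q^*}(y)$, having the following property. For $\xi$ satisfying \eqref{Xi}, let
\[
e_Q \ = \ \bigg\|\int g_Q(y,\cdot)\,\xi(dy)\bigg\|_{L^p(\pi_Q)}.
\]
Then $\|\xi_QK\|_{U_QK}\lesssim\ell_Qe_Q$. If $Q$ is internal, then $T_Q$ has at most $4^d$ points, and moreover $|\xi_Q|\lesssim e_QU_Q$ and $\|\xi_Q\|_{U_Q}\lesssim\ell_Qe_Q$.
\end{Lemma}
\begin{proof}
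Let $Q$ be internal, and let $\pi_Q$ be uniform on its children. Viewing scalars as multiples of a fixed unit vector, set $g_Q(y,C)=\mathbf 1_C(y)$, except that $g_{B_n}(y,B_{n-1})=\mathbf 1_{\R^d\setminus B_{n-1}}(y)$. Then $e_Q\asymp\sum_C|\xi(C)|$, so $|\xi_Q|\lesssim e_QU_Q$. Since $\xi_Q$ has mass zero, Poincar\'e's inequality on the cube gives $\int f\,d\xi_Q\lesssim\ell_Qe_Q\int|\nabla f|\,dU_Q$. Hence $\|\xi_Q\|_{U_Q}\lesssim\ell_Qe_Q$, and Lemma \ref{L:Kernel}(i) gives the bound for $\xi_QK$.

Let $Q$ be a leaf with centre $c$. For $y,y'\in Q$, put $y_t=y'+t(y-y')$ and
\[
V_y(x)=\int\!\!\int_0^1\Big(y-y'+\big(\nabla h(y_t)\cdot(y-y')\big)\frac{x-y_t}{h(y_t)}\Big)k_{y_t}(x)\,dt\,U_Q(dy').
\]
Differentiating $t\mapsto\E f(y_t+h(y_t)Z)$ shows that $Kf(y)-\int Kf\,dU_Q=\int\nabla f\cdot V_y\,dx$. By Lemma \ref{L:Kernel}(ii), $|V_y|\le C\ell_Q\psi k_c$, where $\psi=1$ if $h=1$, and $\psi(x)=\jb{(x-c)/h(c)}$ in case $(\mathrm P_a)$. The mass of $\psi^pk_c\,dx$ is $1$ or $\E\jb Z^p$, respectively. Let $\pi_Q$ be its normalization, and let
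\[
g_Q(y,x)=\mathbf 1_Q(y)\frac{V_y(x)}{C\ell_Q\psi(x)k_c(x)}.
\]
By H\"older's inequality,
\[
\int f\,d(\xi_QK)=\int\nabla f(x)\cdot\int_QV_y(x)\,\xi(dy)\,dx \ \lesssim \ \ell_Qe_Q\bigg(\int|\nabla f|^{p'}k_c\,dx\bigg)^{1/p'}.
\]
The claim follows because $U_QK\asymp k_c\,dx$.
\end{proof}

\begin{Lemma}[Transport inequality]\label{L:Transport}
Let $\mu\in\Pc(\R^d)$ with $\mu(|y|\le A)\ge1/2$. For every $\xi$ satisfying \eqref{Xi},
\begin{equation}\label{LinearBound}
\|\xi K\|_{\mu K}^p \ \lesssim \ \sum_Q\ell_Q^p\,w_Q^{1-p}e_Q^p.
\end{equation}
If $\mu,\nu\in\Pc_p(\R^d)$ and $\xi=\nu-\mu$, then
\begin{equation}\label{NonlinearBound}
\Wc_p^K(\mu,\nu)^p\lesssim\sum_Q\ell_Q^pH_Q,\qquad H_Q=\begin{cases}\min\{e_Q,\ w_Q^{1-p}e_Q^p\},&Q\text{ internal},\\[1mm]\min\{(\mu+\nu)(Q),\ (w_Q+\mu(Q))^{1-p}e_Q^p\},&Q\text{ leaf}.\end{cases}
\end{equation}
\end{Lemma}
\begin{proof}
Since $\mu K\gtrsim\omega K=\sum_Qw_QU_QK$, inequality \eqref{LinearBound} follows from \eqref{Norm}, \eqref{Decomp} and Lemma \ref{L:Local}.

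For \eqref{NonlinearBound}, fix $c_0>0$ such that $c_0|\xi_Q|\le e_QU_Q$ for all internal $Q$. Call an internal cube \emph{light} if $e_Q\le c_0w_Q$, and \emph{heavy} otherwise. Then $H_Q\asymp w_Q^{1-p}e_Q^p$ for light cubes and $H_Q\asymp e_Q$ for heavy cubes. Consider
\[
\lambda_0=\mu+\bar\mu+\omega,\qquad\lambda_1=\lambda_0+\sum_{Q\text{ light}}\xi_Q,\qquad\lambda_2=\mu+\bar\nu+\omega,\qquad\lambda_3=\nu+\bar\mu+\omega.
\]
These measures have equal mass. They are non-negative, because $w_QU_Q+\xi_Q\ge0$ for light $Q$. By Lemmas \ref{L:Background} and \ref{L:Kernel},
\[
\Wc_p^K(\mu,\nu)\lesssim\Wc_p(\lambda_0K,\lambda_3K)\lesssim\Wc_p(\lambda_0,\lambda_1)+\Wc_p(\lambda_1,\lambda_2)+\Wc_p(\lambda_2K,\lambda_3K).
\]

\noindent\textsc{Step I.} \emph{Light cubes.} By \eqref{Subadd} and Lemmas \ref{L:Linear} and \ref{L:Local},
\[
\Wc_p^p(\lambda_0,\lambda_1)\le\sum_{Q\text{ light}}\Wc_p^p(w_QU_Q,w_QU_Q+\xi_Q)\lesssim\sum_{Q\text{ light}}\ell_Q^pw_Q^{1-p}e_Q^p.
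\]

\noindent\textsc{Step II.} \emph{Heavy cubes.} By \eqref{Decomp}, $\zeta=\lambda_2-\lambda_1$ equals $\sum_{Q\text{ heavy}}\xi_Q$, so it has constant density on each leaf. Leave $\lambda_1\wedge\lambda_2$ in place, and couple $\zeta^+$ with $\zeta^-$ from the leaves upwards: in each internal cube $P$, match as much as possible of the mass left unmatched in its children. The mass left unmatched in a cube $C$ is $|\zeta(C)|$. Since $\zeta(B_n)\to0$, all the mass is eventually matched. Thus
\[
\Wc_p^p(\lambda_1,\lambda_2) \ \lesssim \ \sum_{P\text{ internal}}\ell_P^p\sum_{C\text{ child of }P}|\zeta(C)|.
\]
If $C$ is a child of $P$, then $\xi_Q(C)=0$ unless $P\subset Q$. The right-hand side is therefore at most
\[
\sum_{Q\text{ heavy}}\ \sum_{P\subset Q}\ell_P^p\,|\xi_Q|(P) \ \lesssim \ \sum_{Q\text{ heavy}}\ell_Q^pe_Q,
\]
since $\ell_P$ decreases geometrically along each branch.

\vspace{2mm}
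\noindent\textsc{Step III.} \emph{Leaves.} For a leaf $Q$, let
\[
\rho_Q=\mu|_Q+(\nu(Q)+w_Q)U_Q,\qquad\rho_Q'=\nu|_Q+(\mu(Q)+w_Q)U_Q.
\]
By \eqref{Subadd}, $\Wc_p^p(\lambda_2K,\lambda_3K)\le\sum_{Q\text{ leaf}}\Wc_p^p(\rho_QK,\rho_Q'K)$. By Lemma \ref{L:Kernel}(i), each term is $\lesssim\ell_Q^p(\mu+\nu)(Q)$. Moreover $\rho_Q'-\rho_Q=\xi_Q$, and $\rho_QK\gtrsim(w_Q+\mu(Q))U_QK$ by Lemma \ref{L:Kernel}(ii). By Lemmas \ref{L:Linear} and \ref{L:Local}, each term is therefore also $\lesssim\ell_Q^p(w_Q+\mu(Q))^{1-p}e_Q^p$.
\end{proof}

Recall the exponents defined in \eqref{Exponents}.

\begin{Theorem}\label{T:Upper}
Let $p>1$ and $\theta\in(0,1/2]$. Then $\Rc_N(K,\Mc_q)\lesssim N^{-p\theta}$ in each of the following cases:
\[
(\mathrm S_a)\text{ and }q>q_a;\qquad(\mathrm L_s)\text{ and }q>q_0;\qquad(\mathrm P_a)\text{ and }q>\beta(1+a\gamma).
\]
\end{Theorem}

\begin{Remark}[On the metric property]\label{R:Metric}
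The pseudometric $\Wc_p^K$ is a metric on $\Pc_p(\R^d)$ as soon as $\mu\mapsto\mu K$ is injective there. Student laws and the above example of $(\mathrm L_s)$ are mixtures of centred Gaussian laws. Their characteristic functions are positive, so the additive kernels are injective.

The same holds in case $(\mathrm P_a)$ if $Z$ is a Student vector and $a\le2p+d$. Let $\delta$ be the dilation factor of $Z$ and $r=\sqrt{1+\delta^2}$. Then
\[
k_y(rz)=c\,\jb y^a\big(\delta^2+(r^2-r)(|y|^2+|z|^2)+r|y-z|^2\big)^{-(d+a)/2}.
\]
If $\xi=\mu-\nu$ and $\xi K=0$, then $\int k_y(rz)\xi(dy)=0$ for all $z$. We integrate against $\jb z^a\xi(dz)$, which is allowed because $\jb z^ak_y(rz)\lesssim(\jb y\jb z)^{(a-d)/2}$. Writing the negative power as a Gamma integral, we get
\[
\int_0^\infty t^{\frac{d+a}2-1}\mathrm e^{-t\delta^2}\iint \mathrm e^{-tr|y-z|^2}\xi_t(dy)\xi_t(dz)\,dt=0,\qquad\xi_t(dy)=\jb y^a\mathrm e^{-t(r^2-r)|y|^2}\xi(dy).
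\]
The Gaussian kernel is strictly positive definite on finite signed measures, so $\xi=0$.
\end{Remark}

\begin{Remark}[On the size of the noise]
The theorem applies to $\delta Z$ for every $\delta>0$, with a constant depending on $\delta$. If $a>p$, the kernel is $\sigma$-accurate for small $\delta$. If $\E|Z|^p=\infty$, estimate \eqref{Accuracy} is not available. For additive noise we still have $\Wc_p^K\le\Wc_p$, and so $\Wc_p^K(\mu,\nu)\to\Wc_p(\mu,\nu)$ as $\delta\to0$ by lower semicontinuity.
\end{Remark}

\begin{proof}[Proof (Theorem \ref{T:Upper})]
In all cases $q>p$, so we can apply \eqref{NonlinearBound} with $\nu=\mu_N$. Set $u_Q=\mu(Q^*)$ and $m_n=\mu(\R^d\setminus B_{n-1})$.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{One cube.} Assume for now that
\begin{equation}\label{Proviso}
p\theta\le1,\qquad\text{or}\qquad u_Q\lesssim w_Q\ \text{ for all }Q.
\end{equation}
We drop the index $Q$ and show that
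\begin{equation}\label{OneCube}
\E[H] \ \lesssim \ N^{-p\theta}u^{p/\beta}w^{-p\gamma}.
\end{equation}
If $|g|\le\mathbf 1_{Q^*}$, the inequalities of von Bahr--Esseen and Rosenthal \cite[Chapter 2]{Petrov} give
\begin{equation}\label{Moments}
\E\bigg|\int g\,d(\mu_N-\mu)\bigg|^r \ \lesssim \ uN^{1-r}+\mathbf 1_{\{r>2\}}(u/N)^{r/2},\qquad r\ge1.
\end{equation}
For internal $Q$ the same bound holds for $\E[e^r]$, since $T_Q$ has at most $4^d$ points.

Suppose that $\theta\ge1/p'$. Then $p\le\beta=1/(1-\theta)\le2$ and $p\gamma=p-1$. By Fubini's theorem, Jensen's inequality and \eqref{Moments} with $r=\beta$,
\[
\E[e^p] \ \lesssim \ (uN^{1-\beta})^{p/\beta} \ = \ u^{p/\beta}N^{-p\theta}.
\]
Since $H\le w^{1-p}e^p$, this proves \eqref{OneCube}.

Suppose that $\theta<1/p'$. Then \eqref{OneCube} reads $\E[H]\lesssim u(Nw)^{-p\theta}$, and $p\theta\le\min\{p-1,p/2\}$. We always have $\E[H]\lesssim u$, which settles the case $Nw\le1$. Let $Nw>1$. If $Q$ is a leaf, or if $u\lesssim w$, then \eqref{Moments} with $r=p$ gives
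\[
\E[H]\lesssim(u+w)^{1-p}\,\E[e^p]\lesssim u(Nw)^{1-p}+u(Nw)^{-p/2}\lesssim u(Nw)^{-p\theta}.
\]
By \eqref{Proviso}, it remains to consider an internal cube when $p\theta\le1$. Then $H\le e^{1+p\theta}w^{-p\theta}$, and we use \eqref{Moments} with $r=1+p\theta\le2$.

\vspace{2mm}
\noindent\textsc{Step II.} \emph{Summation.} The family $\Qc_{n,j}$ has $\lesssim2^{jd}$ cubes, and $\sum_{Q\in\Qc_{n,j}}u_Q\le m_n$. By H\"older's inequality, $\sum_{Q\in\Qc_{n,j}}u_Q^{p/\beta}\lesssim2^{jd(1-p/\beta)}m_n^{p/\beta}$. In both cases of Step I we have $1-p/\beta+p\gamma=p\theta$. Hence, under \eqref{Proviso},
\begin{equation}\label{Master}
\E\big[\Wc_p^K(\mu_N,\mu)^p\big] \ \lesssim \ N^{-p\theta}\sum_{n\ge0}2^{np}\,b_n^{-p\gamma}\,m_n^{p/\beta}\sum_{j=0}^{J_n}(j+1)^{2p}\,2^{jp(d\theta-1)}.
\end{equation}

\noindent\textsc{Step III.} \emph{Conclusion.} On $\Mc_q$ we have $m_n\lesssim2^{-nq}$. Set $a=0$ in case $(\mathrm L_s)$. Up to a power of $n+1$, the $n$-th term of the series is $\lesssim2^{np(q_a-q)/\beta}$ if $h=1$, and $\lesssim2^{np(1+a\gamma-q/\beta)}$ in case $(\mathrm P_a)$. So the series is bounded uniformly on $\Mc_q$.

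It remains to check \eqref{Proviso}. If $p\theta>1$, then $p>2$, so $\beta=p$ and $\gamma=\theta$. If $h=1$, we get $q>p\theta(d+a)>d+a$. In case $(\mathrm P_a)$ we get $q>a$, while $j\le1$. In both cases $u_Q\le m_n\lesssim w_Q$ for $Q\in\Qc_{n,j}$.
\end{proof}

We now show that no other smoothing does better.

\begin{Theorem}\label{T:Lower}
Let $p>1$ and $\theta\in(0,1/2]$. Then $N^{p\theta}\,\Rc_N(K,\Mc_q)\to\infty$ in each of the following cases.
\begin{enumerate}[\upshape(i)]
\item $K$ is additive, $\E|Z|^a<\infty$ for some $a\in[0,p]$, and $q\le q_a$.
\item $K$ is $\sigma$-accurate for some $\sigma<1$, and $q\le q_*$.
\end{enumerate}
\end{Theorem}

The proof uses three lemmas. We write $\tau(R)=K(0,\{|x|\ge R\})$.

\begin{Lemma}[Localized test functions]\label{L:Test}
Let $\rho,\rho'\in\Pc(\R^d)$. If $f$ is bounded, $1$-Lipschitz and zero outside a Borel set $S$, then
\[
\bigg|\int f\,d(\rho-\rho')\bigg| \ \le \ \Wc_p(\rho,\rho')\,\big(\rho(S)+\rho'(S)\big)^{1/p'}.
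\]
\end{Lemma}
\begin{proof}
Integrate $|f(x)-f(y)|\le|x-y|\mathbf 1_{\{x\in S\text{ or }y\in S\}}$ against a coupling and apply H\"older's inequality.
\end{proof}

\begin{Lemma}[One distant atom]\label{L:Atom}
Let $K$ be additive, or $\sigma$-accurate with $\sigma<1$. Let $t=1/2$ or $t=(1+\sigma)/2$, respectively. Let $S_y$ be the open ball with centre $y$ and radius $t|y|$, and let $\mu^m=(1-m)\delta_0+m\delta_y$. For all large $|y|$ and all $N\ge1$,
\begin{equation}\label{AtomPair}
\Wc_p^K(\mu^m,\mu^{m'})^p \ \gtrsim \ \frac{|y|^p}N\big(1+NK(0,S_y)\big)^{1-p}
\end{equation}
whenever $m,m'\in[0,1/N]$ and $|m-m'|\ge1/(2N)$. Moreover, for $\mu=\mu^m$ with $m\le1/(2N)$,
\begin{equation}\label{AtomMean}
\E\big[\Wc_p^K(\mu_N,\mu)^p\big] \ \gtrsim \ m|y|^p\big(1+NK(0,S_y)\big)^{1-p}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $f(x)=(t|y|-|x-y|)^+$. For large $|y|$ we have $Kf(y)\gtrsim|y|$. This is clear for additive kernels, and otherwise $Kf(y)\ge t|y|-\sigma\jb y$. On the other hand, $Kf(0)\le|y|\,\tau((1-t)|y|)=o(|y|)$. So the integrals of $f$ against $\mu^mK$ and $\mu^{m'}K$ differ by $\gtrsim|y|/N$. Both measures give $S_y$ mass at most $K(0,S_y)+1/N$, and Lemma \ref{L:Test} yields \eqref{AtomPair}. For \eqref{AtomMean}, note that $\mu_N=\mu^{1/N}$ with probability $Nm(1-m)^{N-1}\ge Nm/2$.
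\end{proof}

\begin{Lemma}[Many distant atoms]\label{L:Sites}
Let $K$ be additive. There is $C_0$ such that, for all $N\ge1$ and all $R\ge C_0N^{1/(q+d)}$,
\[
\Rc_N(K,\Mc_q) \ \gtrsim \ R^{-q}\big(1+N\tau(R)R^{-d}\big)^{1-p}.
\]
\end{Lemma}
\begin{proof}
Let $\kappa$ be the law of $Z$, and fix $L>0$ with $\P(|Z|\le L)\ge3/4$. For large $R$ we have $\tau(R)\le1/4$, and the annulus $\{R<|x|<2R\}$ contains $2M\asymp R^d$ disjoint open balls of radius $2L$. Among them we can choose $M$ balls of $\kappa$-measure at most $\tau(R)/M$. Let $y_1,\dots,y_M$ be their centres. For $I\subset\{1,\dots,M\}$, let $S_I$ be the union of the corresponding balls and
\[
f_I(x)=\sum_{i\in I}\min\big\{L,(2L-|x-y_i|)^+\big\}.
\]
This function is $1$-Lipschitz, takes values in $[0,L]$, and vanishes outside $S_I$.

Let $m=(2R)^{-q}$ and $\mu=(1-m)\delta_0+\frac mM\sum_i\delta_{y_i}\in\Mc_q$. If $C_0$ is large, then $m/M\le1/(4N)$. Let $n$ be the number of non-zero observations, and let $I$ index the observed centres, so that $|I|\le n$. For fixed $i$, the balls of radius $2L$ centred at $y_i-y_j$, $j\le M$, are disjoint. Hence $\sum_j\kappa(S_I-y_j)\le n$, and
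\[
\int f_I\,d(\mu K)\le\int f_I\,d\kappa+\frac{Ln}{4N},\qquad\int f_I\,d(\mu_NK)\ge\Big(1-\frac nN\Big)\int f_I\,d\kappa+\frac{3Ln}{4N}.
\]
Since $\int f_I\,d\kappa\le L/4$, the two integrals differ by at least $Ln/(4N)$. Both $\mu K$ and $\mu_NK$ give $S_I$ mass at most $n\tau(R)/M+n/N$. By Lemma \ref{L:Test},
\[
\Wc_p^K(\mu_N,\mu)^p \ \gtrsim \ \frac nN\big(1+N\tau(R)/M\big)^{1-p}.
\]
Take expectations and use $\E[n]=Nm$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{T:Lower})]
In case (ii) set $a=p$. In both cases $K(0,\cdot)$ has a finite moment of order $a$, so $\tau(R)=o(R^{-a})$. The classes $\Mc_q$ decrease as $q$ grows, so we may assume that $q$ equals the threshold. Then $q\ge p(1+a\gamma)>a$.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{A common form for the two bounds.} In case (i) with $d\theta>1$, use Lemma \ref{L:Sites} and set $(c,D)=(0,d)$. Otherwise use \eqref{AtomMean} with $|y|=R$ and $m=R^{-q}$, and set $(c,D)=(p,0)$. In every case
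\[
q=\beta\Big(\frac cp+D\theta+a\gamma\Big).
\]
Moreover there are a constant $C_0$ and a function $\eta\ge0$, tending to zero at infinity, such that
\begin{equation}\label{Common}
\Rc_N(K,\Mc_q) \ \gtrsim \ R^{c-q}\big(1+\eta(R)NR^{-a-D}\big)^{1-p},\qquad R\ge C_0N^{1/(q+D)}.
\end{equation}

\noindent\textsc{Step II.} \emph{The case $\theta\ge1/p'$.} Here $q-c/p-a/p'=\theta(q+D)$. Take $R=C_0N^{1/(q+D)}$. Then $NR^{-a-D}\asymp R^{q-a}\to\infty$, so the bracket in \eqref{Common} is $o(R^{q-a})$. As $p>1$,
\[
\Rc_N(K,\Mc_q) \ \gg \ R^{c-q-(p-1)(q-a)} \ = \ R^{-p\theta(q+D)} \ \asymp \ N^{-p\theta}.
\]

\noindent\textsc{Step III.} \emph{The case $\theta<1/p'$.} Here $q-c=p\theta(a+D)$. If $a+D=0$, letting $R\to\infty$ in \eqref{Common} gives $\Rc_N(K,\Mc_q)\gtrsim1$. Otherwise fix $\delta>0$ and take $R=(\delta N)^{1/(a+D)}$. This choice is admissible for large $N$ because $q>a$, and the bracket tends to $1$. Thus $\liminf_NN^{p\theta}\Rc_N(K,\Mc_q)\gtrsim\delta^{-p\theta}$, with a constant independent of $\delta$. Let $\delta\to0$.
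\end{proof}

\begin{Corollary}\label{C:Threshold}
Let $d\ge1$, $p>1$, $q\ge1$ and $\theta\in(0,1/2]$.
\begin{enumerate}[\upshape(A)]
\item For $a\in[0,p]$, there is an additive kernel with $\E|Z|^a<\infty$ and $\Rc_N(K,\Mc_q)=O(N^{-p\theta})$ if and only if $q>q_a$.
\item For $\sigma\in(0,1)$, there is a $\sigma$-accurate kernel with $\Rc_N(K,\Mc_q)=O(N^{-p\theta})$ if and only if $q>q_*$.
\end{enumerate}
When such a kernel exists, it can be chosen so that $\Wc_p^K$ is a metric on $\Pc_p(\R^d)$.
\end{Corollary}
\begin{proof}
Necessity is Theorem \ref{T:Lower}. For sufficiency apply Theorem \ref{T:Upper} and Remark \ref{R:Metric} to a Student vector of index $a'$. In (A), use $(\mathrm S_{a'})$ with $a'>a$ close to $a$. In (B), use $(\mathrm P_{a'})$ with $a'>p$ close to $p$, and dilate $Z$ so that $\|Z\|_{L^p}=\sigma$.
\end{proof}

\begin{Remark}[Light tails]\label{R:Light}
If an additive noise has moments of all orders, then $\Rc_N(K,\Mc_q)\gtrsim N^{-1/2-\varepsilon}$ for large $N$, for every $q\ge1$ and $\varepsilon\in(0,1/2)$. This follows from the argument of \cite[Theorem 2.10]{CMP}. Take $\mu=\mu^m$ with $m=|y|^{-q}=N^{-2\varepsilon}$. Then $\tau(|y|/3)=o(1/N)$. By the central limit theorem, $\mu_N(\{y\})\ge m+\sqrt{m/N}$ with probability bounded away from zero. On this event, the mass of $\mu_NK$ within distance $|y|/3$ of $y$ exceeds the mass of $\mu K$ within distance $2|y|/3$ of $y$ by at least $\sqrt{m/N}-2\tau(|y|/3)$. This excess must travel a distance at least $|y|/3$.
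\end{Remark}

\section{Limit distribution}\label{S:Limit}

For $a\ge0$, set
\[
r_a \ = \ \max\{2,\,d,\,2d/p'\}+2a/p'.
\]
For $\rho\in\Pc(\R^d)$, let $\mathbb B_\rho$ be the space of linear functionals on $C_b^1$ for which $\|\cdot\|_\rho$ is finite. By the Hahn--Banach theorem it is a quotient of $L^p(\rho;\R^d)$, hence a separable Banach space.

\begin{Theorem}\label{T:CLT}
Let $p>1$, and assume one of the following:
\[
(\mathrm S_a)\text{ and }q>r_a;\qquad(\mathrm L_s)\text{ and }q>r_0;\qquad(\mathrm P_a)\text{ and }q>2+2a/p'.
\]
Then $\sup_{\mu\in\Mc_q}\E[\Wc_p^K(\mu_N,\mu)]\lesssim N^{-1/2}$. Moreover, for every $\mu\in\Pc_q(\R^d)$,
\[
\sqrt N\,\Wc_p^K(\mu_N,\mu) \ \longrightarrow \ \|\mathbb G\|_{\mu K}\qquad\text{in law},
\]
where $\mathbb G$ is the centred Gaussian element of $\mathbb B_{\mu K}$ with $\E[\mathbb G(f)^2]=\mathrm{Var}(Kf(X_1))$ for $f\in C_b^1$.
\end{Theorem}

\begin{Remark}
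As $a\downarrow p$, the threshold $2+2a/p'$ decreases to $2p$. So for every $d\ge1$, $q>2p$ and $\sigma>0$, the theorem applies to a metric satisfying \eqref{Accuracy}.
\end{Remark}

\begin{proof}
We follow the strategy used for Gaussian noise in \cite{GKNR}: a central limit theorem in a dual Sobolev space, followed by a linearization of $\Wc_p$. The moment conditions come from \eqref{LinearBound}. Let $\rho=\mu K$, and set $a=0$ in case $(\mathrm L_s)$.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{A central limit theorem in $\mathbb B_\rho$.} Let $F$ be the $\R^d$-valued $L^p$ space over the disjoint union of the $(T_Q,\pi_Q)$, and let
\[
\Gamma(y)=\big(\ell_Qw_Q^{-1/p'}g_Q(y,\cdot)\big)_Q\in F.
\]
Then \eqref{LinearBound} says that $\|\xi K\|_\rho\lesssim\|\int\Gamma\,d\xi\|_F$.

We use the following standard facts \cite[Chapters 9 and 10]{LT}. Let $Y$ be a random element of a separable $L^p$ space. Put $v=(\int(\E|Y(z)|^2)^{p/2}dz)^{1/p}$ if $p\le2$, and $v=(\E\|Y\|^2)^{1/2}$ if $p>2$. If $v<\infty$, then $Y-\E Y$ satisfies the central limit theorem. Moreover, the average of $N$ independent copies of $Y-\E Y$ has expected norm $\lesssim vN^{-1/2}$.

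Take $Y=\Gamma(X_1)$. If $p\le2$, then $v^p\le\sum_Q\ell_Q^pw_Q^{1-p}\mu(Q^*)^{p/2}$. This is the sum bounded in Steps II and III of the proof of Theorem \ref{T:Upper} for $\theta=1/2$, where $\beta=2$, $\gamma=1/p'$ and $q_a=r_a$. If $p>2$ and $y\in B_n\setminus B_{n-1}$, then
\[
\|\Gamma(y)\|_F\le\bigg(\sum_{Q\colon y\in Q^*}\ell_Q^pw_Q^{1-p}\bigg)^{1/p}\lesssim(n+1)^C\,2^{n(\chi+a/p')},
\]
with $\chi=\max\{1,d/p'\}$ if $h=1$, and $\chi=1$ in case $(\mathrm P_a)$. Our assumption gives $q>2(\chi+a/p')$. So for all $p$ the quantity $v$ is finite on $\Pc_q(\R^d)$ and bounded on $\Mc_q$. Together with Lemma \ref{L:Linear}, this proves the first claim.

By \eqref{LinearBound}, the map $\int\Gamma\,d\xi\mapsto\xi K$, for $\xi$ in the span of the measures $\delta_y-\mu$, is well defined and bounded. It extends to a bounded linear map from a closed subspace of $F$ into $\mathbb B_\rho$. Hence $\sqrt N(\mu_N-\mu)K\to\mathbb G$ in law in $\mathbb B_\rho$.

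\vspace{2mm}
\noindent\textsc{Step II.} \emph{Linearization.} Let $t_N\downarrow0$, and let $\rho_N=\rho+t_N\xi_N$ be probability measures with $\xi_N\to\xi$ in $\mathbb B_\rho$. We claim that
\begin{equation}\label{Derivative}
\Wc_p(\rho,\rho_N)/t_N \ \longrightarrow \ \|\xi\|_\rho.
\end{equation}
The density of $\rho$ is $\gtrsim k$, so it is bounded below on compact sets. Write $\xi(f)=\int\nabla f\cdot V\,dx$ with $V\in L^p(\rho^{1-p}dx;\R^d)$, and approximate $V$ by a smooth compactly supported field $V'$. Given $\varepsilon\in(0,1)$, we obtain $\zeta=-\mathrm{div}\,V'\,dx$ with $\|\zeta-\xi\|_\rho<\varepsilon$. For large $N$ we have $\rho+t_N\zeta\ge(1-\varepsilon)\rho$. Applying both parts of Lemma \ref{L:Linear}, with $\rho+t_N\zeta$ as intermediate measure, gives
\[
\Wc_p(\rho,\rho_N)\le t_N(1-\varepsilon)^{-1/p'}\big(\|\zeta\|_\rho+p\|\xi_N-\zeta\|_\rho\big).
\]
This proves the upper bound in \eqref{Derivative}.

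For the lower bound, let $f\in C_b^1$ and let $\pi_N$ be an optimal coupling of $\rho$ and $\rho_N$. Then
\[
t_N\xi_N(f)\le\Wc_p(\rho,\rho_N)\bigg(\int\!\!\int_0^1|\nabla f(x+t(y-x))|^{p'}dt\,\pi_N(dx,dy)\bigg)^{1/p'}.
\]
Since $\Wc_p(\rho,\rho_N)\to0$ and $\nabla f$ is bounded and continuous, the last factor tends to $\|\nabla f\|_{L^{p'}(\rho)}$. Passing to the limit and then taking the supremum over $f$ completes the proof of \eqref{Derivative}.

The second claim now follows from Step I and the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}, with $t_N=N^{-1/2}$.
\end{proof}

These thresholds cannot be lowered by changing either the kernel or the estimator.

\begin{Theorem}\label{T:Minimax}
Let $p>1$. Suppose that $K$ is additive with $\E|Z|^a<\infty$ for some $a\in[0,p]$ and $q\le r_a$, or that $K$ is $\sigma$-accurate for some $\sigma<1$ and $q\le2p$. Then
\[
\sqrt N\ \inf_{\hat\rho}\ \sup_{\mu\in\Mc_q}\E\big[\Wc_p(\hat\rho,\mu K)\big] \ \longrightarrow \ \infty,
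\]
where the infimum is over all estimators $\hat\rho=\hat\rho(X_1,\dots,X_N)$ with values in $\Pc(\R^d)$.
\end{Theorem}
\begin{proof}
In the second case set $a=p$, so that $2p=2+2a/p'$. We may assume that $q$ equals the threshold. Then $q\ge2+2a/p'>a$, and $\tau(R)=o(R^{-a})$. Let $\mathcal E_N$ denote the minimax risk in the statement.

\vspace{2mm}
\noindent\textsc{Step I.} \emph{The case $q=2+2a/p'$.} Take $m=|y|^{-q}=1/(2N)$ in Lemma \ref{L:Atom}. Under both $\mu^0$ and $\mu^m$, all observations are zero with probability at least $1/2$. By the triangle inequality and \eqref{AtomPair},
\[
\mathcal E_N\ge\tfrac14\Wc_p^K(\mu^0,\mu^m)\gtrsim|y|N^{-1/p}\big(1+N\,o(|y|^{-a})\big)^{-1/p'}\gg\frac{|y|^{1+a/p'}}N\asymp N^{-1/2}.
\]

\noindent\textsc{Step II.} \emph{A hypercube of laws.} In the remaining cases $K$ is additive. We use Assouad's argument, with the notation of the proof of Lemma \ref{L:Sites}. Let $u=1/(2N)$ and $n=\lfloor(2R)^{-q}/u\rfloor$, and suppose that $1\le n\le M/2$. For $\epsilon\in\{0,1\}^n$, let
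\[
\nu^\epsilon=(1-nu)\delta_0+u\sum_{i=1}^n\delta_{y_{2i-\epsilon_i}}\in\Mc_q.
\]
Suppose that $\epsilon$ and $\epsilon'$ differ in $D$ places. Let $I$ index the $D$ centres charged by $\nu^\epsilon$ but not by $\nu^{\epsilon'}$. We have $Kf_I(y_i)\ge3L/4$ for $i\in I$, and $Kf_I(y_i)\le L/4$ for $i\notin I$. So the integrals of $f_I$ against $\nu^\epsilon K$ and $\nu^{\epsilon'}K$ differ by at least $uDL/2$. Both measures give $S_I$ mass at most $n(\tau(R)/M+u)$. By Lemma \ref{L:Test},
\[
\Wc_p^K(\nu^\epsilon,\nu^{\epsilon'}) \ \gtrsim \ uD\,\big(n(\tau(R)/M+u)\big)^{-1/p'}.
\]
Given $\hat\rho$, let $\hat\epsilon$ minimize $\epsilon\mapsto\Wc_p(\hat\rho,\nu^\epsilon K)$. Then $\Wc_p(\hat\rho,\nu^\epsilon K)\ge\frac12\Wc_p^K(\nu^{\hat\epsilon},\nu^\epsilon)$. Draw $\epsilon$ uniformly at random. With probability at least $1/2$ the $i$-th pair of centres is not observed, and on this event $\epsilon_i$ is still uniform given the sample. So $\hat\epsilon$ and $\epsilon$ differ on average in at least $n/4$ places. Since $nu\asymp R^{-q}$,
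\begin{equation}\label{Assouad}
\mathcal E_N \ \gtrsim \ R^{-q/p}\big(1+N\tau(R)R^{-d}\big)^{-1/p'}.
\end{equation}

\noindent\textsc{Step III.} \emph{Choice of $R$.} If $p\le2$, the remaining case is $q=d+2a/p'$. Take $R=CN^{1/(q+d)}$ with $C$ large, so that $1\le n\le M/2$ for large $N$. The bracket in \eqref{Assouad} is $o(R^{q-a})$, and
\[
\mathcal E_N\gg R^{-q+a/p'}=R^{-(q+d)/2}\asymp N^{-1/2}.
\]
If $p>2$, the remaining case is $q=2(d+a)/p'>d+a$. Take $(2R)^q=2N$, so that $n=1$. The bracket is $o(NR^{-d-a})$, and $\mathcal E_N\gg R^{(d+a)/p'}/N\asymp N^{-1/2}$.
\end{proof}

\section{Zygmund classes}\label{S:Zygmund}

We finally turn to the critical regime of \cite[Section 3]{CMP}. For $\alpha>0$, let
\[
\Zc_\alpha=\bigg\{\mu\in\Pc(\R^d)\colon\int|x|^p\big(\log(1+|x|)\big)^\alpha\mu(dx)\le1\bigg\},\qquad\theta_\alpha=\min\Big\{\frac12,\frac1{p'},\frac1d,\frac\alpha p\Big\}.
\]

\begin{Theorem}\label{T:Zygmund}
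Let $p>1$ and $\alpha>0$.
\begin{enumerate}[\upshape(i)]
\item If $0<\theta<\theta_\alpha$ and $K$ satisfies $(\mathrm L_s)$ with $1<s\le\alpha/(p\theta)$, then $\Rc_N(K,\Zc_\alpha)\lesssim N^{-p\theta}$.
\item If $\theta>\theta_\alpha$, no additive kernel satisfies $\Rc_N(K,\Zc_\alpha)=O(N^{-p\theta})$.
\item If $K$ is additive and $\E|Z|^a<\infty$ for some $a>0$, then $\Rc_N(K,\Zc_\alpha)\gtrsim(\log N)^{-\alpha}$ for large $N$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Item (iii) includes $Z=0$. It shows that the order of the bound in \cite[Corollary 3.5]{CMP} is sharp uniformly on $\Zc_\alpha$.
\end{Remark}

\begin{proof}
(i) Here $\beta=p$ and $\gamma=\theta$. If $p\theta>1$, then $p>d$, so $m_n\lesssim2^{-np}\lesssim w_Q$ for $Q\in\Qc_{n,j}$. Thus \eqref{Proviso} holds, and Steps I and II of the proof of Theorem \ref{T:Upper} give \eqref{Master}. The sum over $j$ is bounded because $d\theta<1$. Therefore
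\[
N^{p\theta}\,\E\big[\Wc_p^K(\mu_N,\mu)^p\big]\lesssim\sum_{n\ge0}2^{np}(n+1)^\alpha m_n\lesssim1+\int|x|^p\big(\log(1+|x|)\big)^\alpha\mu(dx)\le2.
\]

(ii) Suppose first that $\theta>1/2$. Take $\mu=(\delta_0+\delta_y)/2$ with $|y|=1$. The laws of $Z$ and $y+Z$ differ, so a bounded Lipschitz function separates them. Hence $\Wc_p^K(\mu_N,\mu)\gtrsim|\mu_N(\{y\})-1/2|$, and $\Rc_N(K,\Zc_\alpha)\gtrsim N^{-p/2}$.

Suppose next that $\min\{1/p',1/d\}<\theta\le1/2$. Then $q_0>p$, so $\Zc_\alpha$ contains $\{\mu\colon M_{q_0}(\mu)\le c\}$ for some $c>0$. Apply Theorem \ref{T:Lower}(i), with $a=0$, to the noise $Z/c$, and rescale.

Suppose finally that $\theta>\alpha/p$. Choose $N$ points $y$ with norms $4^{N+1},\dots,4^{2N}$. The corresponding balls $S_y$ of Lemma \ref{L:Atom} are disjoint, so one of them satisfies $K(0,S_y)\le1/N$. Take
\begin{equation}\label{ZygMass}
m=|y|^{-p}\big(\log(1+|y|)\big)^{-\alpha}.
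\end{equation}
Then $\mu^m\in\Zc_\alpha$ and $m\le1/(2N)$. By \eqref{AtomMean}, $\Rc_N(K,\Zc_\alpha)\gtrsim N^{-\alpha}$ for large $N$.

(iii) Take $|y|=N^{1+1/a}$ and $m$ as in \eqref{ZygMass}. For large $N$ we have $m\le1/(2N)$, and $NK(0,S_y)\lesssim N|y|^{-a}\le1$. The claim follows from \eqref{AtomMean}.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{BJPR} A.~Block, Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.
\bibitem{BL} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem{CMP} A.~Cosso, M.~Martini and L.~Perelli. Mean convergence rates for Gaussian-smoothed Wasserstein distances and classical Wasserstein distances. arXiv preprint, April 2025; version of February 2026.
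\bibitem{DSS} S.~Dereich, M.~Scheutzow and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{GG} Z.~Goldfeld and K.~Greenewald. Gaussian-smoothed optimal transport: metric structure and statistical efficiency. \emph{AISTATS}, 2020.
\bibitem{GGNP} Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{GKNR} Z.~Goldfeld, K.~Kato, S.~Nietert and G.~Rioux. Limit distribution theory for smooth $p$-Wasserstein distances. \emph{Ann. Appl. Probab.} 34, 2024.
\bibitem{GKRS} Z.~Goldfeld, K.~Kato, G.~Rioux and R.~Sadhu. Statistical inference with regularized optimal transport. \emph{Inf. Inference} 13, 2024.
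\bibitem{GHO} M.~Goldman, M.~Huesmann and F.~Otto. Quantitative linearization results for the Monge--Amp\`ere equation. \emph{Comm. Pure Appl. Math.} 74, 2021.
\bibitem{Ledoux} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{NGK} S.~Nietert, Z.~Goldfeld and K.~Kato. Smooth $p$-Wasserstein distance: structure, empirical approximation, and statistical applications. \emph{ICML}, 2021.
\bibitem{NWB} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
\bibitem{Petrov} V.~V.~Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
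\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{YZ} J.~Yang and Y.~Zhang. Two-sample inference for Gaussian-smoothed Wasserstein costs with finite moments. arXiv:2605.09084.
\bibitem{ZCR} Y.~Zhang, X.~Cheng and G.~Reeves. Convergence of Gaussian-smoothed optimal transport distance with sub-gamma distributions and dependent samples. \emph{AISTATS}, 2021.
\end{thebibliography}

\end{document}
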